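# How Many Presence States Does Planning in Open and Typed Multiagent Systems Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open agent system, each of $N$ neighbors may be present or absent, which multiplies the planning state space by $2^N$. We determine how far this factor can be reduced when the environment sees only how many neighbors take each action. Each neighbor follows its own two-state presence chain and its own policy, both depending on one of $d$ contexts. We fix $d$, the numbers of actions and frames, and a positive lower bound on the neighbors' transition and action probabilities. For horizons longer than a multiple of $\ln N$, the worst-case number of presence states needed is $\exp((c+o(1))\ln^{d+1}N)$, with an explicit constant $c$. A summary of this size has vanishing regret in every environment. With any smaller constant, there are a population and an environment in which every deterministic summary has nearly maximal regret. Randomized summaries need the same constant for vanishing regret. For a fixed horizon, we find the exact polynomial order of the smallest deterministic summary.

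## Introduction

An agent that plans among many peers must predict what they will do. Under **agent openness**, it must also predict which of them will be there. A firefighting robot, for example, depends on peers that leave to refill their suppressant and return at different rates (Chandrasekaran et al. 2016).

Eck, Shah, Doshi, and Soh (2020) point out that a presence variable for each of $N$ neighbors multiplies the state space by $2^N$. They move these variables into the mental models, which keeps the description of a state linear in $N$. They then model only a random sample of neighbors, whose size stays bounded as $N$ grows (their Theorem 1), and extrapolate to the rest. Their regret bound (their Theorem 2) is proportional to the number of action configurations, which grows with $N$. It therefore leaves open how much of the presence information a planner can discard.

We answer this question for every method of discarding it, including weighted samples, clusters and sketches. The answer lies strictly between the two extremes above. Under the assumptions of the next section, $\Theta(\log^{d+1}N)$ bits are sufficient and, in the worst case, necessary for long horizons. Here $d$ is the number of situations to which the neighbors react. We obtain the leading constant and show that, for deterministic summaries, the regret falls from almost 1 to almost 0 at that constant. The upper bound also gives a planning model of quasi-polynomial size for horizons $N^{o(1)}$.

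## Background

### Open Populations under Frame-Action Anonymity

We work in the setting of the I-POMDP-Lite (Hoang and Low 2013), where the neighbors' policies depend on the physical state, with frame-action anonymity (Sonu, Chen, and Doshi 2017). Fix a set of frames $\Theta$, integers $d,m\ge1$, and $0<\delta<1/\max(2,m)$. Implicit constants may depend on these.

- A **population** has $N$ neighbors of each frame. The presence vector $x$ has $x_j=1$ if neighbor $j$ is present and $x_j=0$ otherwise.
- Each physical state has a **context** $c\in[d]$. Neighbors react only to the context.
- The **mental model** of neighbor $j$ gives, for each $c$, a probability $\alpha_{j,c}$ of leaving and a probability $\beta_{j,c}$ of returning, both in $[\delta,1-\delta]$. It also gives a policy with $\pi_j(b\mid c)\ge\delta$ for each action $b\in[m]$.
- At step $t=1,\dots,H$, the neighbors independently update their presence and then, if present, draw an action. The **configuration** $C_t$ counts the neighbors of each frame that take each action.
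- An **environment** specifies the physical states, their contexts, and the subject agent's actions, transitions, observations and rewards. These depend on the neighbors only through $C_t$. The total return, discounted or not, always lies in $[0,1]$.

The case $m=1$ also covers frames whose members share an arbitrary policy, possibly deterministic. The environment can then draw their actions from the head count.

### Summaries of Presence

A **summary** of size $M$ is a map $\phi$ from presence vectors to $[M]$. The subject agent knows the environment and all mental models. Given the initial physical state $s$ and $\phi(x)$, it chooses any history-dependent policy.

Its **regret** is the maximum, over $s$ and $x$, of its expected loss relative to the optimal policy for $(s,x)$. The regret of $\phi$ is that of the best rule for choosing the policy. In a **randomized** summary, $\phi$ and the rule share a random seed that does not count toward $M$. Recording the presence of $n$ sampled neighbors is a randomized summary of size $2^n$.

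## Compressing Presence under Openness

### Why Head Counts Are Not Enough

Define the **persistence** of neighbor $j$ in context $c$ by
$$\lambda_{j,c}=1-\alpha_{j,c}-\beta_{j,c}\in[-k,k],\qquad k=1-2\delta .$$
Suppose that context $c$ occurs $a_c$ times in the first $t$ steps. Write $\lambda_j^a=\prod_c\lambda_{j,c}^{a_c}$ and $|a|=\sum_c a_c$. Then $j$ is present at step $t$ with probability $x_j\lambda_j^a$ plus a term that does not depend on $x$. Within a frame, expected configurations therefore depend on $x$ through the **power sums**
$$S_x(w,a)=\sum_j x_jw_j\lambda_j^a, \tag{1}$$
where $w_j=\pi_j(b\mid c_t)$.

Configurations fluctuate by about $\sqrt N$, so the planner needs these sums to about that precision. The sums are highly redundant, and the following quantities measure what remains. Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus. Put
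$$\rho=\Big(\frac{\delta}{1-\delta}\Big)^2,\qquad \mu=\frac{\pi\,\mathsf K(\rho)}{\mathsf K(\sqrt{1-\rho^2})},\qquad r=1+d(m-1),$$
$$L(N)=\frac{|\Theta|\,r}{(d+1)!\,\mu^d}\Big(\frac{\ln N}{2}\Big)^{d+1},\qquad T_N=\Big\lceil\frac{2\ln N}{\ln(1/k)}\Big\rceil .$$

### How Many Presence States Are Necessary?

**Theorem 1 (Lower bound).** *For all large $N$ there are a population and one environment, with horizon $T_N$ and polylogarithmically many physical states, in which the following hold.*

*(a) For fixed $\kappa>0$, every deterministic summary with $\ln M\le(1-\kappa)L(N)$ has regret at least $1-N^{-\Omega(\kappa)}$.*

*(b) Every randomized summary with regret at most $\epsilon$ has $\ln M\ge(1-A\epsilon-o(1))L(N)$. The constant $A$ depends only on $|\Theta|,d,m,\delta$.*

The proof is in Appendix B. By (b), no planner that keeps $o(\log^{d+1}N)$ bits about $x$ has vanishing regret in general. This includes every planner that records the presence of a bounded sample of neighbors, however it selects them or extrapolates from them.

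### How Many Presence States Are Sufficient?

**Theorem 2 (Upper bound).** *Let $0<\epsilon<1$ with $1/\epsilon=N^{o(1)}$. Every population has a deterministic summary $\phi$ with $\ln M\le(1+o(1))L(N)$ and the following property. If $\phi(x)=\phi(x')$, then the values of any policy from $x$ and from $x'$ differ by at most $\epsilon$, in every environment and for every finite horizon. In particular, $\phi$ has regret at most $2\epsilon$.*

The proof is in Appendix C. The bound contains no factor for the number of configurations or observations, or for the horizon.

To illustrate, take one frame, one context and one action. The optimal number of states is then
$$\exp\Big((1+o(1))\frac{\ln^2N}{8\mu}\Big),$$
where $1/\mu\sim(4/\pi^2)\ln(1/\delta)$ for small $\delta$. Identical neighbors would need at most the $N+1$ head counts. Each further context raises the power of $\ln N$ by one.

The summary can also serve as a state variable. Choose a set $Z$ containing one representative of each class of $\phi$. The **reduced model** replaces the presence vector by its representative before every step. It is a POMDP whose states pair a physical state with an element of $Z$.

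**Corollary 1 (Reduced model).** *If $H$ and $1/\epsilon$ are $N^{o(1)}$, every population has a reduced model with $\ln|Z|\le(1+o(1))L(N)$ that preserves the value of every policy within $\epsilon$. This holds for every initial belief and every environment of horizon $H$. Its optimal policies are therefore $2\epsilon$-optimal in the original model.*

### What If the Horizon Is Fixed?

**Theorem 3 (Fixed horizon).** *Fix $H\ge1$ and $0<\epsilon<1$, and let*
$$B=|\Theta|\left[\binom{H+d}{d}-1+d(m-1)\binom{H+d-1}{d}\right].$$
*Consider the least $M$ such that every population has a deterministic summary of size $M$ with regret at most $\epsilon$ in all environments of horizon $H$. Then $M=\Theta(N^{B/2})$, with constants that may also depend on $H$ and $\epsilon$.*

The proof is in Appendix D. With one frame, context and action, the order is $N^{H/2}$. The number of states is thus superlinear already for three steps.

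### Relation to Earlier Approaches

Sonu, Chen, and Doshi (2017) use anonymity to compress joint actions, whereas we compress the neighbors' internal state. Anand, Karmarkar, and Qu (2025) obtain subsampling guarantees independent of $N$ for rewards that average over the agents. Our environments allow arbitrary bounded functions of the counts, such as thresholds.

Daskalakis et al. (2016) and Diakonikolas, Kane, and Stewart (2016) show that two moments approximately determine the law of one configuration with large variance, and they construct small covers of such laws. Our Lemma 3 is a statement of this kind for whole trajectories under feedback, uniform in the horizon.

The form of $L(N)$ comes from the metric entropy of analytic functions, which grows as $\ln^{d+1}(1/u)$ at precision $u$ (Kolmogorov and Tikhomirov 1961). Exact constants for that problem are known; Bandtlow and Nivoche (2020) give a proof and the history. Zames (1979) used metric entropy to measure the complexity of linear systems. Our Lemma 2 and the packing in Appendix B are versions of this classical calculation. The new result is that this entropy, at precision $N^{-1/2}$, is the threshold for planning in an open population.

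## Concluding Remarks

In the model studied here, anonymity reduces the factor $2^N$ caused by openness to $\exp((1+o(1))L(N))$. For long horizons and vanishing regret, no summary does better in the worst case. The results are asymptotic and concern the number of states, rather than the time needed to build or solve the reduced model. They do not predict performance with a few dozen agents. Neighbors with several internal levels, and transition probabilities equal to zero, remain to be treated.

## References

- Akhiezer, N. I. 1990. *Elements of the Theory of Elliptic Functions*. AMS.
- Anand, E.; Karmarkar, I.; and Qu, G. 2025. Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*.
- Bagby, T. 1969. On interpolation by rational functions. *Duke Math. J.* 36.
- Bandtlow, O. F., and Nivoche, S. 2020. New solution of a problem of Kolmogorov on width asymptotics in holomorphic function spaces. arXiv:1906.00918.
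- Beck, J., and Fiala, T. 1981. "Integer-making" theorems. *Discrete Appl. Math.* 3.
- Beckermann, B., and Townsend, A. 2017. On the singular values of matrices with displacement structure. arXiv:1609.09494.
- Chandrasekaran, M.; Eck, A.; Doshi, P.; and Soh, L.-K. 2016. Individual planning in open and typed agent systems. *UAI*.
- Daskalakis, C.; De, A.; Kamath, G.; and Tzamos, C. 2016. A size-free CLT for Poisson multinomials and its applications. *STOC*.
- Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2016. The Fourier transform of Poisson multinomial distributions and its algorithmic applications. *STOC*.
- Eck, A.; Shah, M.; Doshi, P.; and Soh, L.-K. 2020. Scalable decision-theoretic planning in open and typed multiagent systems. *AAAI*. arXiv:1911.08642.
- Hoang, T. N., and Low, K. H. 2013. Interactive POMDP Lite. *IJCAI*.
- Kolmogorov, A. N., and Tikhomirov, V. M. 1961. ε-entropy and ε-capacity of sets in functional spaces. *AMS Transl.* (2) 17.
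- McDonald, D. R. 1979. On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* 24.
- Sonu, E.; Chen, Y.; and Doshi, P. 2017. Decision-theoretic planning under anonymity in agent populations. *JAIR* 59.
- Walsh, J. L. 1969. *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed. AMS.
- Zames, G. 1979. On the metric complexity of causal linear systems. *IEEE Trans. Automat. Control* 24.

## A. Classical Facts Used in the Proofs

For a sequence $\zeta_0,\zeta_1,\ldots\in[-k,k]$, define
$$\Phi_n(z)=\prod_{i<n}\frac{z-\zeta_i}{1-\zeta_iz},\qquad e_n(z)=\frac{\sqrt{1-\zeta_n^2}}{1-\zeta_nz}\,\Phi_n(z).$$

**Fact 1 (Malmquist–Takenaka; see Walsh 1969).** The $e_n$ form an orthonormal basis of the Hardy space of the unit disk. Hence their Taylor coefficients satisfy $|\hat e_n(a)|\le1$, and $z^a=\sum_n\hat e_n(a)e_n(z)$ for $|z|<1$.

**Fact 2 (Zolotarev).**
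$$e^{-\mu n}\le\min_{\zeta_0,\dots,\zeta_{n-1}\in[-k,k]}\ \max_{z\in[-k,k]}|\Phi_n(z)|\le2e^{-\mu n}.$$
Under the map $z\mapsto(1+z)/(1-z)$, the square of the middle quantity is the Zolotarev number of the interval $[\frac{\delta}{1-\delta},\frac{1-\delta}{\delta}]$ and its negative. See Akhiezer (1990) for the extremal function, and Beckermann and Townsend (2017, Eq. 3.1 and Corollary 3.2) for the bounds.

For a multi-index $n$, write $e_n(z)=\prod_ce_{n_c}(z_c)$ and $\zeta_n=(\zeta_{n_1},\dots,\zeta_{n_d})$. Comparison with an integral gives
$$\sum_{|n|\le R}(R-|n|)=\frac{R^{d+1}}{(d+1)!}+O(R^d), \tag{2}$$
whether the entries of $n$ start at 0 or at 1.

## B. Proof for Theorem 1

**Strategy.** We first build an environment that asks the agent to forecast a count. We then construct many presence vectors that require different forecasts.

A **query** $q$ consists of a frame, an action $b$, a context $c$, and a multi-index $a$ with $a_c\ge1$. Fix for it a context sequence with counts $a$ that ends in $c$. Let $y_q(x)$ be the expected number of neighbors of that frame taking action $b$ at the last step. Up to a term independent of $x$, this equals $S_x(\pi(b\mid c),a)$.

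**Lemma 1 (Forecasting).** *Take $Q$ queries with $|a|\le H$ and a tolerance $\tau\ge2$, and put $p=2e^{-2(\tau-1)^2/N}$. Let $\mathcal X$ be a set of presence vectors, any two of which satisfy $|y_q(x)-y_q(x')|\ge\tau$ for one of these queries. There is an environment with horizon $H$ and $O(QH)$ physical states in which:*

*(a) every deterministic summary has regret at least $1-2p-5(M/|\mathcal X|)^{1/Q}$;*

*(b) every randomized summary with regret at most $\epsilon$ has*
$$\ln M\ge\ln|\mathcal X|-Q\,[\ln10+(\epsilon+2p)\ln(N+1)].$$

**Proof.** The physical state holds a query and a clock, and runs through the query's context sequence. There are no observations and no discounting. At the last step of the query, the agent chooses $f\in\{0,\dots,N\}$. It earns 1 if the queried count is within $\tau$ of $f$, and all other rewards are 0.

By Hoeffding's inequality, an agent that knows $x$ earns at least $1-p$. Call $f$ *close* if $|f-y_q(x)|\le2\tau$. A forecast that is not close earns at most $p$. The regret at $(q,x)$ is therefore at least
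$$1-2p-\Pr(f\text{ is close}).$$
Let $u_q(x)=\lfloor y_q(x)/\tau\rfloor$. The numbers $u_q(x)$ together identify $x\in\mathcal X$, and a given forecast is close for at most five values of $u_q$.

(a) Some class of $\phi$ contains at least $|\mathcal X|/M$ points of $\mathcal X$. On these points, some $u_q$ takes at least $(|\mathcal X|/M)^{1/Q}$ values. The forecast for $q$ has the same distribution throughout the class. For one of these points it is thus close with probability at most $5(M/|\mathcal X|)^{1/Q}$.

(b) Let $X$ be uniform on $\mathcal X$, and include all of the agent's randomness in the seed $\omega$. Each forecast is a function of $(\phi(X),\omega)$ and fails to be close with probability at most $\epsilon+2p$. Fano's inequality for lists of size five gives
$$\mathrm{Ent}(u_q(X)\mid\phi(X),\omega)\le\ln2+\ln5+(\epsilon+2p)\ln(N+1).$$
Finally, $\ln|\mathcal X|=\mathrm{Ent}(X\mid\omega)\le\ln M+\sum_q\mathrm{Ent}(u_q(X)\mid\phi(X),\omega)$. $\square$

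**The population.** Put $\zeta_0=0$, and let each later $\zeta_n$ maximize $|\Phi_n|$ on $[-k,k]$. This is the greedy choice of Leja and Bagby (Bagby 1969). Let
$$R=\frac{\ln N}{2\mu},\qquad \mathcal I=\{n\in\{1,2,\dots\}^d:|n|\le R\}.$$
For $n,n'\in\mathcal I$, the definition of $e_n$ and Fact 2 give
$$|e_n(\zeta_n)|\ge e^{-\mu|n|},\qquad e_n(\zeta_{n'})=0\ \text{ unless }n'\ge n\text{ coordinatewise}. \tag{3}$$
Since $\zeta_0=0$, we also have $\hat e_n(a)=0$ unless every entry of $a$ is positive.

We use $r$ policies. The policy $\pi_0$ is uniform. For $c\in[d]$ and $b<m$, the policy $\pi_{c,b}$ is uniform except in context $c$, where it moves probability $\vartheta=1/m-\delta>0$ from action $m$ to action $b$.

In each frame, create a group of $N'=\lfloor N/(r|\mathcal I|)\rfloor$ neighbors for each policy $\pi$ and each $n\in\mathcal I$. They follow $\pi$ and have $\alpha_c=\beta_c=(1-\zeta_{n_c})/2$. These probabilities lie in $[\delta,1-\delta]$ and give persistence $\zeta_n$. Any remaining neighbors have arbitrary models and start absent.

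**The presence vectors.** Let $\Gamma=\sqrt N\ln^{d+2}N$. In group $(\pi,n)$, let the number of present neighbors be any multiple of $\lceil\Gamma e^{\mu|n|}\rceil$ in $[0,N']$. The set $\mathcal X$ contains one vector for each choice of these numbers in all frames. Each group offers at least $N'/(2\Gamma e^{\mu|n|})$ choices, so (2) gives
$$\ln|\mathcal X|\ge|\Theta|\,r\sum_{n\in\mathcal I}\Big(\tfrac12\ln N-\mu|n|-O(\ln\ln N)\Big)=(1-o(1))L(N). \tag{4}$$

**Separation.** Take distinct $x,x'\in\mathcal X$ and a frame in which they differ. Let $\chi_{\pi,n}$ be the difference of their counts in group $(\pi,n)$, and put
$$\Delta_\pi(a)=\sum_n\chi_{\pi,n}\zeta_n^a .$$
Choose $\pi$ with some $\chi_{\pi,n}\ne0$, and take such an $n$ that is maximal in the coordinatewise order. By (3) and Fact 1,
$$\Gamma\le|\chi_{\pi,n}e_n(\zeta_n)|=\Big|\sum_{n'}\chi_{\pi,n'}e_n(\zeta_{n'})\Big|\le\sum_{a\ge(1,\dots,1)}|\Delta_\pi(a)|.$$
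Since $|\Delta_\pi(a)|\le Nk^{|a|}$, the terms with $|a|>T_N$ sum to $o(1)$. Hence some $a$ with positive entries and $|a|\le T_N$ has
$$|\Delta_\pi(a)|\ge\frac{\Gamma}{2T_N^d}=\Omega(\sqrt N\ln^2N).$$

Fix this $a$ and this frame. For the query with context $c$ and action $b<m$,
$$y_q(x)-y_q(x')=\frac1m\sum_{\pi'}\Delta_{\pi'}(a)+\vartheta\,\Delta_{\pi_{c,b}}(a).$$
For any $c$, the differences for all $m$ actions add up to $\sum_{\pi'}\Delta_{\pi'}(a)$. These equations express every $\Delta_{\pi'}(a)$ as a combination of $O(1)$ query differences with $O(1)$ coefficients. So some query has $|y_q(x)-y_q(x')|=\Omega(\sqrt N\ln^2N)$.

**Conclusion.** Apply Lemma 1 with $\tau=\sqrt N\ln N$ and all queries with $|a|\le T_N$. Then $Q=O(\ln^dN)$ and $p=N^{-\omega(1)}$. Also $L(N)/Q=\Omega(\ln N)$. Together with (4), parts (a) and (b) of the lemma give parts (a) and (b) of the theorem. $\square$

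## C. Proofs for Theorem 2 and Corollary 1

**Strategy.** Lemma 2 counts the classes needed to record the power sums. Lemma 3 shows that no environment can distinguish two vectors whose power sums are close. Both lemmas concern one frame.

**Lemma 2 (Covering the power sums).** *Fix weights with $|w_j|\le1$. As $u\to0$, the set $\{0,1\}^N$ can be partitioned into at most*
$$\exp\Big((1+o(1))\frac{\ln^{d+1}(1/u)}{(d+1)!\,\mu^d}\Big)$$
*classes, within each of which $|S_x(w,a)-S_{x'}(w,a)|\le uN$ for all $a$. The $o(1)$ is uniform in $N$, the population and the weights.*

**Proof.** Fix $0<\nu<\mu$. By Fact 2, some block of $n_0$ zeros gives $|\Phi_{n_0}|\le e^{-\nu n_0}$ on $[-k,k]$. Repeat this block periodically. Every factor of $\Phi_n$ has modulus at most 1, so $|e_n|\le A_\nu e^{-\nu|n|}$ on $[-k,k]^d$ for a constant $A_\nu$. Put
$$F_x(n)=\frac1N\sum_jx_jw_je_n(\lambda_j),\qquad\text{so that}\quad |F_x(n)|\le A_\nu e^{-\nu|n|}.$$
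By Fact 1, $S_x(w,a)/N=\sum_n\hat e_n(a)F_x(n)$.

Let $\ell=\ln(1/u)$ and $R=(\ell+\sqrt\ell)/\nu$. Classify $x$ by recording each $F_x(n)$ with $|n|\le R$ to precision $e^{-\nu R}$. Within a class,
$$\frac{|S_x(w,a)-S_{x'}(w,a)|}{N}\le O(R^d)e^{-\nu R}+2A_\nu\sum_{|n|>R}e^{-\nu|n|}=O_\nu(R^de^{-\nu R}),$$
which is at most $u$ for small $u$. By (2), the logarithm of the number of classes is at most
$$\sum_{|n|\le R}\ln\big(2A_\nu e^{\nu(R-|n|)}+1\big)=\frac{\nu R^{d+1}}{(d+1)!}+O_\nu(R^d).$$
Letting $\nu$ increase to $\mu$ proves the claim. $\square$

A **tester** is a randomized procedure that, at each of $H$ steps, names a context and is then shown the configuration. At the end it outputs a number in $[0,1]$. An environment, an initial physical state and a policy together form a tester. Let $D_H(x,x')$ be the supremum, over testers, of the difference between the expected outputs from $x$ and from $x'$.

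Let $\mathcal W$ be the finite set of weights that are products of at most three of the parameters $\beta_{j,c}$ and $\pi_j(b\mid c)$. It includes the constant weight 1.

**Lemma 3 (Two moments suffice under feedback).** *Let $T=\min(H,T_N)$. Suppose that:*

*(i) for every fixed context sequence and every $t\le T$, the entries of $\mathbb E\,C_t$ from $x$ and from $x'$ differ by at most $\eta\sqrt N$;*

*(ii) $|S_x(w,a)-S_{x'}(w,a)|\le\eta N$ for all $w\in\mathcal W$ and $|a|\le2T$.*

*Then $D_H(x,x')=O(T^3\eta+T^{d+4}/\sqrt N)$.*

**Proof.** We may assume that $N$ is large.

*Step 1: Covariances.* Fix a context sequence and a neighbor $j$, and drop $j$ from the parameters. Let $\Lambda_{s,t}=\prod_{s<l\le t}\lambda_{c_l}$. The probability of being present at step $t$ is
$$p_t=x_j\Lambda_{0,t}+\sum_{l=1}^t\beta_{c_l}\Lambda_{l,t}.$$
The indicators of taking action $b$ at step $s$ and action $b'$ at step $t$ have covariance
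$$\begin{cases}\pi(b\mid c_s)\,\pi(b'\mid c_t)\,\Lambda_{s,t}\,p_s(1-p_s),&s<t,\\ \mathbf 1\{b=b'\}\,\pi(b\mid c_t)\,p_t-\pi(b\mid c_t)\,\pi(b'\mid c_t)\,p_t^2,&s=t.\end{cases}$$
Expand these using $x_j^2=x_j$, and sum over $j$. Each covariance of configuration entries up to step $T$ becomes a term independent of $x$ plus $O(T)$ of the power sums in (ii), with bounded coefficients. The covariances from $x$ and from $x'$ therefore differ by $O(T\eta N)$.

*Step 2: Reduction to vectors that share many coordinates.* We use the vertex rounding of Beck and Fiala (1981). Condition (ii) involves $K=O(T^d)$ power sums, and these include the sums that determine the means in (i). Let $J=\{j:x_j\ne x_j'\}$. Consider the polytope of points $y\in[0,1]^N$ that:

- agree with $x$ outside $J$;
- have the same $K$ power sums as $(x+x')/2$;
- satisfy $\sum_{j\in J}|y_j-x_j|=|J|/2$, which is a linear condition.

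The polytope contains $(x+x')/2$, and a vertex has at most $K+1$ fractional coordinates. Round a vertex to $x''\in\{0,1\}^N$. Then $x''$ is within Hamming distance $N/2+K+1\le2N/3$ of both $x$ and $x'$. The pairs $(x,x'')$ and $(x'',x')$ satisfy (i) and (ii) with $\eta+(K+1)/\sqrt N$ in place of $\eta$.

By the triangle inequality, it now suffices to prove the bound $O(T^3\eta+T^{9/2}/\sqrt N)$ when $x$ and $x'$ agree on a set $U$ of at least $N/3$ neighbors.

*Step 3: Extracting independent noise.* This step is a Bernoulli part decomposition in the sense of McDonald (1979). Draw all of the neighbors' randomness in advance, independently across neighbors and steps $1,\dots,H+1$, and without reference to contexts:

- With probability $2\delta$, the neighbor is *reset*, and its new presence is a fair coin.
- Independently, for each $b$, it is *forced* to action $b$ with probability $\delta$. It takes that action if it is present.
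- Otherwise, uniform variables drive the residual transition and action probabilities. These are nonnegative by our assumptions.

Call a context sequence $v=(c_1,\dots,c_t)$ a *node* of level $t$. The variables determine an indicator $Y_j(v,b)$ that $j$ takes action $b$ at step $t$ when the contexts are $v$. The tester walks down the tree of nodes and sees $Y=\sum_jY_j$ along its path. We use the same variables for both initial vectors.

Let $h=\min(H,2T)$. Call $j\in U$ *$(t,b)$-free* if it is reset at steps $t$ and $t+1$ and is forced to $b$ at step $t$. This has probability $4\delta^3$. The coin of such a neighbor at step $t$ is added to $Y(v,b)$ for all nodes $v$ of level $t$, and it affects nothing else.

Put $n_1=\lfloor\delta^3N\rfloor$. The following two events hold with probability $1-O(1/N)$:

- For all $t\le h$ and all $b$, at least $n_1$ neighbors are $(t,b)$-free. This follows from Hoeffding's inequality.
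- If $H>2T$, every neighbor outside $U$ is reset at some step in $(T,2T]$. In this case $T=T_N$, and $Nk^T\le1/N$.

Assume that both hold. Condition on all variables of $U$ except the step-$t$ coins of the first $n_1$ neighbors that are $(t,b)$-free, for each $t\le h$ and each $b$. Condition also on the variables of all other neighbors at steps after $T$.

The array $Y$ is now fixed beyond level $h$, and there it is the same for $x$ and $x'$. At levels $t\le h$,
$$Y(v,b)=y_0(v,b)+\xi_{t,b}+\sum_{j\notin U}Y_j(v,b). \tag{5}$$
Here $y_0$ is fixed and common to $x$ and $x'$. The $\xi_{t,b}$ are $\mathrm{Binomial}(n_1,1/2)$, and all the $\xi_{t,b}$ and arrays $Y_j$ are independent.

*Step 4: Conditional moments.* We claim two bounds for $\sum_{j\notin U}Y_j$, comparing $x$ with $x'$. Its conditional means differ by at most $\eta\sqrt N+1$. Its conditional covariances between entries on a common path differ by $O(T\eta N+1)$.

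At levels up to $T$ the conditioning has no effect on these neighbors. The contributions of $U$ to the unconditional moments cancel, so (i) and Step 1 apply.

If there are levels beyond $T$, then $k^{T/2}\le1/N$. For $s\le T$, the two versions of $Y_j$ agree from level $s$ onward unless $j$ has no reset in steps $1,\dots,s$. That event has probability $k^s$. This settles the means at levels beyond $T$, and the covariances whose two levels are at least $T/2$.

It remains to consider levels $s<T/2$ and $t>T$. Multiply the level-$t$ entry of $Y_j$ by the indicator of a reset in $(s,T]$. The product depends only on variables after step $s$, so it is independent of the level-$s$ entry. The covariance for neighbor $j$ therefore has absolute value at most $k^{T-s}\le1/N$ from either initial vector. This proves the claim.

*Step 5: Smoothing.* Let $\sigma=\sqrt{n_1}/2$. By the de Moivre–Laplace local limit theorem, $\xi_{t,b}$ is within $O(N^{-1/2})$ in total variation of the rounding of $n_1/2+\sigma g_{t,b}$, where $g_{t,b}$ is standard normal. Making all these replacements changes the expected output by $O(T/\sqrt N)$. We extend the tester arbitrarily to impossible integer configurations.

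For a real array $y$ on levels up to $h$, let $G(y)$ be the tester's expected output in the following experiment. At a node $v$ of level $t\le h$, it is shown the rounding of $y(v,b)+\sigma g_{t,b}$ for each $b$. At later levels it is shown the fixed values of $Y$. Then
$$G(y)=\sum_{\mathbf c\in[d]^h}\int f_{\mathbf c}(z)\prod_{t\le h,\,b}\psi_\sigma\big(z_{t,b}-y((c_1,\dots,c_t),b)\big)\,dz .$$
Here $\psi_\sigma$ is the $N(0,\sigma^2)$ density. The function $f_{\mathbf c}(z)$ is the expectation, when the tester is fed the rounding of $z$, of its output times the indicator that it names $\mathbf c$. It does not depend on $y$.

Differentiate under the integral with respect to $l\le3$ entries $(v_1,b_1),\dots,(v_l,b_l)$ of $y$. The result is
$$\sigma^{-l}\,\mathbb E\big[\text{output}\cdot\mathbf 1\{\text{the path contains }v_1,\dots,v_l\}\cdot P(g)\big].$$
The polynomial $P$ is a product of Hermite polynomials of total degree $l$. It depends only on the levels and actions of the entries, and $\mathbb E|P(g)|\le\sqrt{l!}$.

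This derivative vanishes unless the nodes lie on a common path. For given levels, exactly one tuple of nodes lies on the realized path. Summing over all tuples of entries therefore gives, uniformly in $y$,
$$\sum_{i_1,\dots,i_l}|\partial_{i_1}\cdots\partial_{i_l}G(y)|\le\sqrt{l!}\,\Big(\frac{hm}{\sigma}\Big)^l=O\Big(\Big(\frac T{\sqrt N}\Big)^l\Big). \tag{6}$$

*Step 6: Comparison.* By (5), it remains to compare $\mathbb E\,G(y_0+n_1/2+\sum_{j\notin U}Y_j)$ for the two initial vectors. Following Lindeberg's method, replace the $Y_j$ one at a time by independent Gaussian arrays with the same conditional mean and covariance.

Each array has at most $mhd^h$ entries, each with variance at most 1. The expected cube of the sup norm of a centered array is thus $O(T^{3/2})$. Taylor's theorem and (6) bound the total cost of the replacements by
$$N\cdot O\big(T^{3/2}(T/\sqrt N)^3\big)=O(T^{9/2}/\sqrt N).$$

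We are left with two Gaussian arrays. Interpolate linearly between their means and between their covariances, and let $\dot{\mathbf m}$ and $\dot\Sigma$ be the two differences. The derivative of $\mathbb E\,G$ along the interpolation is
$$\mathbb E\Big[\sum_i\dot{\mathbf m}_i\,\partial_iG+\tfrac12\sum_{i,i'}\dot\Sigma_{ii'}\,\partial_i\partial_{i'}G\Big].$$
Only pairs on a common path contribute. By Step 4 and (6), this is $O(T^3\eta+T^2/\sqrt N)$. Adding the errors and averaging over the conditioning completes the proof. $\square$

**Proof of Theorem 2.** Let $\eta=\epsilon/\ln^4N$. In each frame, take the common refinement of the following partitions from Lemma 2:

- the partitions with $u=\eta/(m\sqrt N)$ for the $r$ weights $1$ and $\pi(b\mid c)$, where $b<m$ and $c\in[d]$;
- the partitions with $u=\eta$ for all weights in $\mathcal W$.

Since $\pi(m\mid c)=1-\sum_{b<m}\pi(b\mid c)$, the first family ensures (i). The second ensures (ii). Both conditions then hold for every horizon.

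We have $\ln(1/\eta)=o(\ln N)$. The first family therefore contributes at most $(1+o(1))L(N)/|\Theta|$ to the logarithm of the number of classes. The second contributes $o(\ln^{d+1}N)$. Let $\phi$ record the class in every frame, so that $\ln M\le(1+o(1))L(N)$.

If $\phi(x)=\phi(x')$, change $x$ to $x'$ one frame at a time. The other frames can be simulated by the tester, so Lemma 3 applies to each change. For every $H$, the total difference is
$$O\big(T_N^3\eta+T_N^{d+4}/\sqrt N\big)=o(\epsilon).$$
An agent that acts optimally for a representative of the class therefore loses at most $2\epsilon$. $\square$

**Proof of Corollary 1.** Apply Theorem 2 with $\epsilon/H$ in place of $\epsilon$. For $t=0,\dots,H$, consider the model that replaces the presence vector by its representative only before steps $1,\dots,t$.

Models $t-1$ and $t$ coincide until the replacement before step $t$. Condition on the history up to that point. The rest of the process, with the total return as its output, is a tester applied to two vectors in the same class. The two values thus differ by at most $\epsilon/H$.

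Summing over $t$ proves the claim for each initial state. Values are linear in the initial belief, which gives the claim for all beliefs. $\square$

## D. Proof for Theorem 3

In one frame, consider the power sums

- $S_x(1,a)$ with $1\le|a|\le H$;
- $S_x(\pi(b\mid c),a)$ with $b<m$, $a_c\ge1$ and $|a|\le H$.

There are $B_0=B/|\Theta|$ of them. Up to terms independent of $x$, these sums and the expected counts $y_q(x)$ with $|a|\le H$ are linear combinations of one another, with bounded coefficients.

**Upper bound.** Fix a sufficiently small constant $\eta$. Record each of these $B_0$ sums, which lie in $[-N,N]$, to precision $\eta\sqrt N/m$. Record each of the $O(1)$ sums in condition (ii) of Lemma 3 to precision $\eta N$. This gives $O(N^{B_0/2})$ classes per frame. For large $N$, Lemma 3, applied one frame at a time, bounds the difference of values within a class by $\epsilon/2$. The regret is then at most $\epsilon$.

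**Lower bound.** The coefficients of $x_j$ in the $B_0$ sums are distinct monomials in the parameters $\lambda_c$ and $\pi(b\mid c)$ with $b<m$. These parameters range over a set with nonempty interior, so the monomials are linearly independent on it. Hence there are $B_0$ mental models, independent of $N$, at which the matrix of values of the monomials is invertible.

In each frame, give each of these models to $\lfloor N/B_0\rfloor$ neighbors. Any remaining neighbors start absent. Choose $\tau=A_0\sqrt N$, with the constant $A_0$ large enough that $p\le(1-\epsilon)/4$ in Lemma 1.

Let the number of present neighbors with each model range over the multiples of $\lceil A_1\sqrt N\rceil$. By invertibility, a sufficiently large constant $A_1$ ensures that any two resulting vectors differ by at least $\tau$ on some query with $|a|\le H$. These vectors form a set $\mathcal X$ of size $\Omega(N^{B/2})$, and $Q=O(1)$. By Lemma 1(a), regret at most $\epsilon$ requires
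$$M\ge\Big(\frac{1-\epsilon}{10}\Big)^Q|\mathcal X|=\Omega(N^{B/2}).\qquad\square$$
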